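\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Recovery of the stimulus history from a single snapshot in mean-field networks of noisy Hodgkin-Huxley neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
We consider the mean-field limit of a fully connected network of Hodgkin-Huxley neurons with the rate functions of 1952, additive current noise, optional channel noise, and chemical synapses with constant maximum conductances. The network starts from a known stationary state and receives a bounded measurable stimulus. We prove that, in three situations, the distribution of the neurons at one later time determines the whole time course of the stimulus. For one population whose maximum synaptic conductance is below the leak conductance, the distribution of the membrane potential alone suffices. The same holds for several populations, under the corresponding bound, among stimuli that switch on with a jump in every population. For any number of populations and any coupling strength, the joint distribution of the potential and the synaptic variable suffices, provided the latter has no noise of its own. Without ion channel noise, the voltage distributions in the first two cases need only be known on one arbitrarily small interval. In the first and third cases we deduce that one fixed network approximates every continuous functional of a bounded set of stimuli as its size $N$ grows, and that a snapshot distinguishes more stimuli than any power of $N$. We prove uniqueness and consistency, but no rate of reconstruction.

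\medskip\noindent
{\bf AMS 2020 subject classification:} 60H10, 60K35, 35R30, 35Q84, 92B20

\medskip\noindent
{\bf Keywords and phrases:} Mean-field limits, McKean-Vlasov equations, Hodgkin-Huxley neurons, Population coding, Inverse problems, Reservoir computing.

\section{Introduction}
A Hodgkin-Huxley neuron has a handful of state variables, so its present state holds only a handful of numbers about its past input. A large population of noisy neurons is described instead by a probability distribution. Baladron, Fasoli, Faugeras and Touboul \cite{BFFT} derived the equations that govern this distribution in networks with chemical synapses, and Bossy, Faugeras and Talay \cite{BFT} corrected and completed the proofs. The discussion in \cite{BFFT} proposes that this distribution is the code in which a population represents a stimulus. The limit theorem does not say what the code contains. One might expect it to contain little: the neurons are identical, they share one input, and each is constantly perturbed by noise.

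\medskip

In mathematical terms, the question is whether the solution of a nonlinear, degenerate Fokker-Planck equation at a single time determines a time-dependent coefficient of that equation. This can fail badly. If the neurons are uncoupled and linear, the voltage distribution is Gaussian and retains one number. If there is no noise and the neurons start at rest, the distribution is a Dirac mass and retains at most five. We show that noise and the Hodgkin-Huxley nonlinearity together can retain everything.

\medskip

Throughout, the maximum conductances are constant, the current noise is nonzero, the initial stationary state is known, and the neurons satisfy hypotheses (H1)--(H4) below, which hold for the original Hodgkin-Huxley rates. Our results are the following.
\begin{enumerate}
\item If the maximum synaptic conductances onto a neuron add up to less than its leak conductance, the voltage distributions at time $T$ determine the stimulus on $[0,T]$. With one population the stimulus is any bounded measurable function. With several, it must start with a jump in each population (theorem~\ref{th:V}).
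\item If the transmitter kinetics is deterministic, the joint distributions of the voltage and the synaptic variable determine the stimulus, for all networks and all bounded measurable stimuli (theorem~\ref{th:Vy}).
\item In the one-population case of the first result, and in the setting of the second, finite networks inherit this property. The stimulus can be consistently estimated from one snapshot, and the network is a universal approximator (theorem~\ref{th:N}).
\end{enumerate}
Section~\ref{sec:models} describes the models and earlier work. Section~\ref{sec:mf} states the two main theorems and proves the first. The second is proved in appendix~\ref{app:Vy}. Section~\ref{sec:N} treats finite networks, and section~\ref{sec:disc} discusses the meaning and the limits of the results.

\section{Spiking conductance-based models}\label{sec:models}

\subsection{Hodgkin-Huxley model}
We normalize the capacitance to 1. A neuron has a potential $V$ and finitely many ion gates $x\in[0,1]$, which carry the active current
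\[
f=\sum_j \bar g_j\,\pi_j\,(E_j-V).
\]
Here $\bar g_j>0$ and each $\pi_j$ is a product of gates. As in \cite{BFFT}, each gate follows
\begin{equation}\label{eq:gate}
\begin{gathered}
dx=\big(\rho_x(V)(1-x)-\zeta_x(V)x\big)\,dt+\sigma_x(V,x)\,dW^x_t,\\
\sigma_x(V,x)=\sqrt{\rho_x(V)(1-x)+\zeta_x(V)x}\;\chi_x(x).
\end{gathered}
\end{equation}
We write $k_x=\rho_x+\zeta_x$ and $x_\infty=\rho_x/k_x$. In the model of Hodgkin and Huxley \cite{HH},
\[
f=\bar g_Kn^4(E_K-V)+\bar g_{Na}m^3h(E_{Na}-V),
\]
and, with $V$ in millivolts,
\begin{equation}\label{eq:rates}
\begin{aligned}
\rho_n&=\frac{0.01(V+55)}{1-e^{-(V+55)/10}}, &\zeta_n&=0.125\,e^{-(V+65)/80},\\
\rho_m&=\frac{0.1(V+40)}{1-e^{-(V+40)/10}}, &\zeta_m&=4\,e^{-(V+65)/18},\\
\rho_h&=0.07\,e^{-(V+65)/20}, &\zeta_h&=\frac1{1+e^{-(V+35)/10}}.
\end{aligned}
\end{equation}
The rates are taken to be bounded in \cite{BFFT,BFT}. We use these formulas on the whole real line, and their growth matters.

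\subsection{Chemical synapses and the network equations}
Each neuron also has a synaptic variable $y$. It obeys \eqref{eq:gate} with $\rho_y=a_rS(V)$ and $\zeta_y=a_d$, where $a_r,a_d>0$ and $S(V)=T_{\max}/(1+e^{-\lambda(V-V_T)})$ with $T_{\max},\lambda>0$. We write $X$ for the full state: potential, ion gates and $y$.

There are $P$ populations of $N$ neurons each, and all parameters may depend on the population. The potential of neuron $i$ in population $\alpha$ satisfies
\begin{multline}\label{eq:net}
dV^i=\Big(I^0_\alpha+I_\alpha(t)+f_\alpha(X^i)-g_L^\alpha(V^i-E_L^\alpha)\\
-\sum_{\gamma=1}^PJ_{\alpha\gamma}\,\bar y^N_\gamma\,(V^i-E_{\alpha\gamma})\Big)dt+\sigma_\alpha\,dW^i_t .
\end{multline}
Here $\bar y_\gamma^N$ is the average of $y$ over population $\gamma$, the $J_{\alpha\gamma}\ge0$ are constants, and all Brownian motions are independent. The reversal potentials $E_{\alpha\gamma}$ are arbitrary, and the sign convention is that of \cite{BFT}. The constant $I^0_\alpha$ is a background current. A \emph{stimulus} is a bounded measurable function $I:[0,T]\to\R^P$, extended by zero to negative times. We identify stimuli that agree almost everywhere.

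\subsection{Memory in neural populations: a short overview}
Maass, Natschl\"ager and Markram \cite{MNM}, following Boyd and Chua \cite{BC}, showed that a class of circuits is universal for computations with fading memory once it \emph{separates} input histories. Results of this kind, such as \cite{GO}, let the circuit depend on the task. The closest to ours is that of Ehlers, Nurdin and Soh \cite{ENS}. They read out the probabilities of the states of a stochastic system, and prove universality for classes of finite-state networks. Here one system with fixed parameters separates all inputs. The signature of a path has a comparable property \cite{HL}, but it is an infinite family of iterated integrals.

Inverse problems for diffusions usually concern coefficients that depend on the state \cite{CR,CZZ}. For time-dependent coefficients, control theory gives a warning. On a bounded interval, a scalar control can steer certain Fokker-Planck equations exactly to equilibrium \cite{ACU}, and the final state then keeps no trace of the control. On a half-line the heat equation is much more rigid \cite{MZ}, and that rigidity motivated our approach. We know of no earlier theorem that recovers an arbitrary input of a conductance-based population from its state at one time.

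Two ideas are borrowed. Reading a coefficient, one short interval after another, from exponentially small terms in an asymptotic expansion is the method of Simon's local Borg-Marchenko theorem \cite{Simon}. Using a decaying variable as a clock comes from the refractory density description of spiking neurons \cite{Gerstner}.

\section{Mean-field equations and recovery of the stimulus}\label{sec:mf}

\subsection{Setting of the problem}
We assume the following for every population.
\begin{itemize}
\item[(H1)] {\bf Noise:} $\sigma>0$ and $g_L>0$. Each $\chi_x$, including $\chi_y$, is Lipschitz and vanishes outside $(0,1)$. It may vanish identically.
\item[(H2)] {\bf Regular rates:} the rates are positive, and $\log\rho_x$ and $\log\zeta_x$ are Lipschitz.
\item[(H3)] {\bf Fast ion gates at low potentials:} there are $c,C>0$ such that, for every ion gate and all $V\le0$,
\[
k_x(V)\ge ce^{c|V|},\qquad \min\big(x_\infty(V),1-x_\infty(V)\big)\le Ce^{-c|V|}.
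\]
\item[(H4)] {\bf Exponential closing:} there are $\kappa,c>0$ and a nonzero polynomial $Q$ such that, with $F(V)=Q(V)e^{\kappa V}$,
\[
f(V,x_\infty(V))=F(V)\big(1+O(e^{cV})\big)\qquad\text{as }V\to-\infty .
\]
\end{itemize}
The rates \eqref{eq:rates} plainly satisfy (H2) and (H3). As $V\to-\infty$, $n_\infty^4$ is a constant times $(V+55)^4e^{9V/20}(1+O(e^{V/10}))$, while $m_\infty^3=O(|V|^3e^{7V/15})$. Since $7/15>9/20$, (H4) holds with $\kappa=9/20$ and $Q$ a positive multiple of $(V+55)^4(E_K-V)$.

In the mean-field limit, $\bar y_\gamma^N$ is replaced by $\bar y_\gamma(t)=\E[y_t^\gamma]$. Each population is then represented by a \emph{driven neuron}, which consists of \eqref{eq:gate} and
\begin{equation}\label{eq:driven}
dV=\big(f(X)-g(t)V+u(t)\big)\,dt+\sigma\,dW_t .
\end{equation}
The coefficients are fixed by the self-consistency relations
\begin{equation}\label{eq:MF}
g_\alpha=g_L^\alpha+\sum_\gamma J_{\alpha\gamma}\bar y_\gamma,\qquad
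u_\alpha=I^0_\alpha+I_\alpha+g_L^\alpha E_L^\alpha+\sum_\gamma J_{\alpha\gamma}E_{\alpha\gamma}\bar y_\gamma .
\end{equation}
We drop the index $\alpha$ when one population is considered. The positive constants $C,c,\delta$ may change from line to line. They depend on the parameters, on $T$, and on a bound for the stimuli.

\begin{proposition}\label{prop:wp}
Equations \eqref{eq:gate}, \eqref{eq:driven}, \eqref{eq:MF} have a stationary solution when $I=0$. Starting from any such solution, they have a unique solution for each stimulus. On each bounded time interval, $\E\exp(\theta\sup V^2)\le C$ for some $\theta>0$.
\end{proposition}
\begin{proof}
We have $\rho_x(1-x)+\zeta_xx\ge k_x\min(x,1-x)$ and $|\chi_x|\le C\min(x,1-x)$. With (H2) this gives
\begin{equation}\label{eq:sig}
|\partial_x\sigma_x|+|\partial_V\sigma_x|\le C\sqrt{k_x(V)} .
\end{equation}
So the coefficients of a driven neuron are locally Lipschitz, and the gates stay in $[0,1]$ by \cite[Proposition 3.3]{BFT}. For bounded $u$ and bounded $g\ge g_L$, the drift $b$ of $V$ satisfies $|b|\le C(1+|V|)$ and $Vb\le C-g_LV^2/2$. Hence the driven neuron is well posed, and $e^{\theta V^2}$ is a Lyapunov function for small $\theta$.

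For each constant $\bar y\in[0,1]^P$, the invariant laws of the driven neurons therefore form a nonempty convex set, on which the mean of $e^{\theta V^2}$ is uniformly bounded. This set is compact and has a closed graph in $\bar y$. Kakutani's theorem gives a stationary solution. The bound on $\sup V^2$ follows from Gronwall's lemma.

By that bound, Novikov's criterion holds on short intervals for any change of the drift of $V$ that is $O(1+|V|)$. We can thus use Girsanov's theorem for such changes, here and below. Let $\Phi$ map a function $\bar y(\cdot)$ to the means of $y$ for the neurons that it drives. By Girsanov's theorem and Pinsker's inequality,
\[
|\Phi\bar y-\Phi\bar y'|^2(t)\le C\int_0^t|\bar y-\bar y'|^2 .
\]
Hence $\Phi$ has a unique fixed point.
\end{proof}

We fix one stationary solution, called the \emph{spontaneous state}, and let the network be in that state at all times $t\le0$. It need not be unique or stable. Its coefficients are denoted $g_*,u_*$. Since $y$ has bounded drift, $\bar y$ and $g$ are Lipschitz in time. Primes will always refer to a second stimulus, never to derivatives.

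\subsection{The snapshot determines the stimulus}
We say that $I$ has a \emph{sharp onset} if every $I_\alpha(t)$ has a nonzero limit as $t\downarrow0$.

\begin{theorem}\label{th:V}
Assume (H1)--(H4) and
\begin{equation}\label{eq:M}
\sum_\gamma J_{\alpha\gamma}<g_L^\alpha\qquad\text{for every }\alpha .
\end{equation}
Let $I,I'$ be two stimuli applied to the same spontaneous state. Suppose that $P=1$, or that both have a sharp onset. If, in each population, the law of $V_T$ is the same under $I$ and $I'$, then $I=I'$.
\end{theorem}

The horizon $T$ and the amplitudes of the stimuli are arbitrary. Condition \eqref{eq:M} does not depend on them, or on the noise. For the standard neuron it allows a total synaptic conductance of anything below $0.3$ mS/cm$^2$. One consequence is that a stimulated population can never be brought back exactly to its spontaneous voltage distribution, whatever bounded current is applied afterwards.

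\begin{theorem}\label{th:Vy}
Assume (H1)--(H4) and $\chi_y=0$ in every population. Let $P$ and the $J_{\alpha\gamma}\ge0$ be arbitrary, and let $I,I'$ be two stimuli applied to the same spontaneous state. If, in each population, the law of $(V_T,y_T)$ is the same under $I$ and $I'$, then $I=I'$.
\end{theorem}

In both theorems the laws have Gaussian tails, so it is enough to know their moments. Without ion channel noise, the next proposition shows that in theorem~\ref{th:V} it is also enough to know them on any nonempty open interval of potentials. It is proved in appendix~\ref{app:an}.

\begin{proposition}\label{prop:an}
Suppose in addition that $\chi_x=0$ for the ion gates, and that their $\log\rho_x$ and $\log\zeta_x$ extend holomorphically, with bounded derivatives, to a strip around $\R$. The rates \eqref{eq:rates} have this property. Then $V_T$ has a real-analytic density.
\end{proposition}

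We now prove theorem~\ref{th:V}. A strongly hyperpolarized neuron is almost passive, so the lower tail of $V_T$ is almost Gaussian. We show that its exponentially small deviation from a Gaussian is, to leading order, a Laplace transform of the past.

The mean $z$ and the variance $\Sigma$ of a passive neuron solve
\[
\dot z=u-gz,\qquad \dot\Sigma=\sigma^2-2g\Sigma,
\]
with $z=z_*=u_*/g_*$ and $\Sigma=\sigma^2/(2g_*)$ for $t\le0$. We also set
\[
G(t)=\int_0^tg,\qquad s(t)=\Sigma(t)e^{G(t)} .
\]
Since $g\ge g_L$, we have $\Sigma\le\sigma^2/(2g_L)$. Under \eqref{eq:M} we have $\sup g<2g_L$, and therefore
\begin{equation}\label{eq:mono}
\dot s=e^G(\sigma^2-g\Sigma)\ge c>0\quad\text{on }[0,T].
\end{equation}
This is the only use of \eqref{eq:M}. The next three lemmas do not need it.

\begin{lemma}\label{lem:slave}
There is $\delta>0$ such that, for all large $R$ and all $t\le T$,
\[
\PP\Big(V_t\le-R,\ |f(X_t)-F(V_t)|>e^{-\delta R}F(V_t)\Big)\le\exp(-e^{\delta R}).
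\]
Consequently, for every $\theta>0$ and every interval $\Lambda\subset(-\infty,T]$ of length at most $T+1$,
\begin{equation}\label{eq:fplus}
\PP\Big(\int_\Lambda f(X_t)^+dt>R\Big)\le C_\theta e^{-\theta R^2}.
\end{equation}
\end{lemma}
\begin{proof}
It suffices to treat the event $V_t\in[-R-1,-R]$, then sum over $R,R+1,\dots$ and decrease $\delta$. Put $\eta=e^{-aR}$ and $\tau=\eta^5$. By (H3) we can choose $a>0$ so small that, for large $R$, every ion gate and $|V+R|\le3$,
\[
k_x(V)\tau\ge\eta^{-2},\qquad \min\big(x_\infty(V),1-x_\infty(V)\big)\le\eta^3 .
\]
Call a probability \emph{negligible} if it is at most $e^{-c/\eta}$.

The oscillation of $W$ on $[t-\tau,t]$ exceeds $\eta^2$ with negligible probability. Suppose that it does not, and that $V_t\in[-R-1,-R]$. Gronwall's lemma, run backwards from $t$, gives $|V-V^0|\le C_0\eta^2$ on that interval, where $V^0=V_{t-\tau}$. We may thus condition on the past at time $t-\tau$, assume $|V^0+R|\le2$, and stop all processes when $|V-V^0|$ first exceeds $C_0\eta^2$.

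Fix an ion gate. Put $\bar x=x_\infty(V^0)$, $\bar k=k_x(V^0)$ and $Y=x/\bar x-1$. By (H2), $\bar k$ and $1/\bar x$ are at most $e^{CR}$, and
\[
dY=-k_x(V)\big(Y+O(\eta^2)\big)\,dt+\Gamma\,dW^x,\qquad k_x(V)=\bar k\,(1+O(\eta^2)),
\]
where $\Gamma=\sigma_x/\bar x$. When $|Y|\le2\eta$ we have $\Gamma^2\le C\bar k\eta^3$. Indeed, if $\bar x\le\eta^3$, then $\rho_x(1-x)+\zeta_xx\le C\bar k\bar x$ and $|\chi_x|\le C\bar x$. If $1-\bar x\le\eta^3$, the same quantities are at most $C\bar k\eta$ and $C\eta$.

Until $|Y|$ first falls to $\eta$ or below, the process $e^{\bar k(r-t+\tau)/4}|Y_r|$ is a supermartingale. So the probability of reaching time $t$, unstopped, before this happens is at most $e^{CR}\eta^{-1}e^{-\bar k\tau/4}$, which is negligible.

After this entrance time, apply It\^o's formula to $\cosh(bY/\eta^2)$, with $b>0$ a small constant. On $\{\eta\le|Y|\le2\eta\}$ its drift is at most $k_x\eta^{-1}(-b/4+Cb^2)\cosh(bY/\eta^2)\le0$. On $\{|Y|\le\eta\}$ its drift is at most $e^{CR}\cosh(b/\eta)$. Hence $|Y|$ reaches $2\eta$ before time $t$ with probability at most $e^{CR}\cosh(b/\eta)/\cosh(2b/\eta)$, which is again negligible.

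Outside these events, $x_t=x_\infty(V_t)(1+O(\eta))$ for every ion gate. All the terms of $f$ are positive when $V<\min_jE_j$. Hence $f(X_t)=f(V_t,x_\infty(V_t))(1+O(\eta))$, and (H4) gives the first claim.

Finally, $f\le C_1(1+V^-)$ and $F(-\infty)=0$. The first claim thus gives $\PP(f(X_t)>C_1(1+R))\le\exp(-e^{\delta R})$ for large $R$. So $\sup_t\E\exp(\theta(f(X_t)^+)^2)<\infty$ for every $\theta$, and Jensen's inequality gives \eqref{eq:fplus}.
\end{proof}

We compare the Laplace transform of $V_t$ with that of the passive neuron. Put
\begin{gather*}
M_t(\xi)=\E e^{-\xi V_t},\qquad M_t^0(\xi)=e^{-\xi z(t)+\xi^2\Sigma(t)/2},\\
\psi_t=M_t/M^0_t,\qquad \Psi_t(p)=\psi_t\big(pe^{G(t)}\big).
\end{gather*}
Let $d$ be the degree of $Q$, and $q$ the absolute value of its leading coefficient.

\begin{lemma}\label{lem:laplace}
There is a constant $c_*>0$, depending only on the spontaneous state, such that, uniformly in $t\in[0,T]$ as $\xi,p\to+\infty$,
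\begin{align}
\psi_t(\xi)&=c_*+O(e^{-\delta\xi}),\label{eq:psi}\\
\partial_t\Psi_t(p)&=-c_*\,p\,e^{-\kappa s(t)p}\sum_{j=0}^dB_j(t)p^j+O\big(e^{-(\kappa s(t)+\delta)p}\big).\label{eq:key}
\end{align}
Each $B_j$ is a smooth function of $(G,z,\Sigma)$ that does not depend on the stimulus, and $B_d=q\,s^d\exp(G+\kappa z+\kappa^2\Sigma/2)$.
\end{lemma}
\begin{proof}
It\^o's formula gives
\[
\partial_tM_t+g\xi\,\partial_\xi M_t=\big(\sigma^2\xi^2/2-u\xi\big)M_t-\xi\,\E[fe^{-\xi V_t}] .
\]
The function $M^0_t$ solves the same equation with $f=0$. Write $\langle Z\rangle=\E[Ze^{-\xi V_t}]/M_t(\xi)$. Along $\xi=pe^{G(t)}$ we obtain
\begin{equation}\label{eq:char}
\partial_t\log\Psi_t(p)=-\xi\,\langle f(X_t)\rangle .
\end{equation}

\emph{Crude bounds.} We claim that $e^{c\xi^2}\le M_t(\xi)\le e^{C\xi^2}$ for large $\xi$, uniformly in $t\le T$. The upper bound follows from proposition~\ref{prop:wp}. For the lower bound, variation of constants on $[t-1,t]$ gives
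\[
V_t\le V_{t-1}^++C+Z+\int_{t-1}^tf^+ .
\]
Here $Z$ is a centered Gaussian variable, independent of $V_{t-1}$, whose variance is bounded below. By \eqref{eq:fplus}, $\PP(V_t\le-R)\ge e^{-CR^2}$ for large $R$. Taking $R$ to be a small multiple of $\xi$ proves the claim.

\emph{Replacing $f$ by $F$.} Let $c_1$ be half the constant in this lower bound. The event $\{V_t>-c_1\xi\}$ contributes at most $Ce^{-c_1\xi^2}$ to $\langle|f|+|F|\rangle$. So does the exceptional event of lemma~\ref{lem:slave} with $R=c_1\xi$, by the Cauchy-Schwarz inequality and the upper bound. Outside these two events, $0<F(V_t)\le e^{-\delta\xi}$. Therefore
\begin{equation}\label{eq:fF}
\langle f\rangle=(1+O(e^{-\delta\xi}))\langle F(V_t)\rangle+O(e^{-c\xi^2}),\qquad \langle f\rangle=O(e^{-\delta\xi}).
\end{equation}

\emph{Proof of \eqref{eq:psi}.} For $t\le0$ we have $\psi_t=\psi_0$. So \eqref{eq:char} reads $g_*\partial_\xi\log\psi_0=-\langle f\rangle=O(e^{-\delta\xi})$. Hence $\psi_0$ converges exponentially fast to a limit $c_*\in(0,\infty)$. Integrating \eqref{eq:char} from $0$ to $t$ gives \eqref{eq:psi}.

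\emph{Proof of \eqref{eq:key}.} The function $\psi_t$ is entire, and $|\psi_t(\xi+i\omega)|\le e^{\Sigma\omega^2/2}\psi_t(\xi)$. By Cauchy's estimates, each derivative of $\psi_t$ is bounded on $[1,\infty)$. Apply the Landau-Kolmogorov interpolation inequality to $\psi_t-c_*$ on $[\xi,\infty)$. It shows that the derivatives of orders $1,\dots,d$ are $O(e^{-\delta\xi})$, with a smaller $\delta$. Leibniz's rule then gives
\begin{align*}
\E[F(V_t)e^{-\xi V_t}]&=Q(-\partial_\xi)M_t(\xi-\kappa)\\
&=c_*\,Q(-\partial_\xi)M_t^0(\xi-\kappa)+O\big(e^{-\delta\xi}M_t^0(\xi-\kappa)\big).
\end{align*}
Let $\mathcal N$ be a standard normal variable. For $\xi=pe^{G}$ we have $\xi\Sigma=ps$, and a Gaussian computation gives
\begin{align*}
\frac{M^0_t(\xi-\kappa)}{M_t^0(\xi)}&=e^{-\kappa sp}\,e^{\kappa z+\kappa^2\Sigma/2},\\
\frac{Q(-\partial_\xi)M_t^0(\xi-\kappa)}{M_t^0(\xi-\kappa)}&=\E\,Q\big(z-ps+\kappa\Sigma+\sqrt\Sigma\,\mathcal N\big).
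\end{align*}
The last expression is a polynomial in $p$. Its leading term is $qs^dp^d$, because $Q>0$ near $-\infty$. Inserting these formulas and \eqref{eq:fF} into \eqref{eq:char} proves \eqref{eq:key}.
\end{proof}

The next lemma controls the feedback. It involves $z$ rather than $u$, which is what allows rough stimuli.

\begin{lemma}\label{lem:stab}
Let two driven neurons of the same type have the same law at a time $t_0\in[0,T]$, and let $z(t_0)=z'(t_0)$. For every bounded Lipschitz function $\varphi$ and every $t\in[t_0,T]$,
\[
|\E\varphi(X_t)-\E\varphi(X_t')|\le C_\varphi\,\eps,\qquad \eps=\sup_{[t_0,t]}\big(|z-z'|+|g-g'|\big).
\]
\end{lemma}
\begin{proof}
We may assume $\eps>0$. Put $\tilde V=V+z'-z$. For each gate, including $y$, let $\tilde x$ solve \eqref{eq:gate} with $\tilde V$ in place of $V$, the same noise, and $\tilde x_{t_0}=x_{t_0}$. Write $\Delta=\tilde x-x$ and $k=k_x(\tilde V)$. By (H2) and \eqref{eq:sig}, $\Delta$ has drift $-k\Delta+O(k\eps)$ and diffusion coefficient $O(\sqrt k\,(|\Delta|+\eps))$.

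We use a test function of Yamada-Watanabe type. Let $\phi=(\Delta^2+\eps^2)^{1/2}$ and $1<\nu\le2$. The drift of $\phi^\nu$ is at most
\[
\nu k\phi^{\nu-2}\big(-\Delta^2+C\eps|\Delta|+C\eps^2+C(\nu-1)\Delta^2\big).
\]
For $\nu$ close to 1 this is at most $Ck\eps^\nu$. Since $\E k\le C$, we get $\E\phi_\vartheta^\nu\le C\eps^\nu$ for all stopping times $\vartheta\in[t_0,t]$. Thus $\PP(\sup|\Delta|>a)\le C(\eps/a)^\nu$ for all $a>0$, and $\sup|\Delta|$ has norm at most $C\eps$ in $L^{(1+\nu)/2}$.

The drift of $\tilde V$ is $f(\tilde X)-g'\tilde V+u'-\beta$, where
\[
\beta=f(\tilde X)-f(X)+(g-g')(V-z).
\]
We have $|\beta|\le C(1+|V|)(\eps+\sum_x|\tilde x-x|)$. H\"older's inequality gives $\E\sup|\beta|\le C\eps$.

Let $Z$ be the stochastic exponential of $\sigma^{-1}\int_{t_0}^\cdot\beta\,dW$. Under $Z_t\cdot\PP$, the process $\tilde X$ has the law of $X'$. Let $\vartheta$ be the first time $Z$ equals 2, capped at $t$. The Burkholder-Davis-Gundy inequality gives
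\[
\E|Z_t-1|=2\,\E(1-Z_t)^+\le2\,\E|1-Z_\vartheta|\le C\,\E\sup|\beta|\le C\eps .
\]
Together with $\E|\tilde X_t-X_t|\le C\eps$, this proves the lemma.
\end{proof}

Write $\|\cdot\|_\ell$ for the supremum over $[t_0,t_0+\ell]$, and suppose that $I=I'$ on $[0,t_0]$. We apply lemma~\ref{lem:stab} to the drift of $y$, which is bounded and Lipschitz, and integrate in time. For small $\ell$, \eqref{eq:MF} then gives
\begin{equation}\label{eq:feedback}
\max_\alpha\|g_\alpha-g'_\alpha\|_\ell\le C\ell\,\max_\alpha\|z_\alpha-z_\alpha'\|_\ell .
\end{equation}
Equality of the snapshots gives an inequality in the opposite direction. We need it for two possibly different horizons.

\begin{lemma}\label{lem:local}
Assume \eqref{eq:M}. Let $I$ and $I'$ be stimuli on $[0,T]$ and $[0,T']$ that agree on $[0,t_0]$, where $0\le t_0<\min(T,T')$. Suppose that, in some population, $V_T$ and $V'_{T'}$ have the same law and $G(T)=G'(T')$. Then, in that population and for all small $\ell$,
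\[
\|z-z'\|_\ell\le C\|g-g'\|_\ell .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:psi}, $\log M_T(\xi)=\Sigma(T)\xi^2/2-z(T)\xi+O(1)$. Hence $\Sigma(T)=\Sigma'(T')$ and $z(T)=z'(T')$, and so $\Psi_T=\Psi'_{T'}$. We also have $\Psi_{t_0}=\Psi'_{t_0}$ and $s(t_0)=s'(t_0)=:s_0$.

\emph{A Volterra equation.} By \eqref{eq:mono} we can use $s$ as a time variable. Put $A_j=(B_j/\dot s)\circ s^{-1}$ and $D_j=A_j-A'_j$. Choose $a>0$ with $\kappa a<\delta$ and $s_0+a<\min(s(T),s'(T'))$. Integrate \eqref{eq:key} from $t_0$ to the final time for each stimulus, subtract, and divide by $c_*p^{d+1}$. This gives
\[
\sum_{j=0}^dp^{j-d}\int_{s_0}^{s_0+a}e^{-\kappa pr}D_j(r)\,dr=O\big(e^{-\kappa p(s_0+a)}\big).
\]
Let $\mathcal I$ denote the primitive that vanishes at $s_0$, and put $H=\sum_{j=0}^d(\kappa\mathcal I)^{d-j}D_j$. Integration by parts turns the last estimate into
\[
\int_{s_0}^{s_0+a}e^{-\kappa pr}H(r)\,dr=O\big(e^{-\kappa p(s_0+a)}\big).
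\]
The entire function $w\mapsto\int_0^ae^{wr}H(s_0+a-r)\,dr$ is therefore bounded on the positive real axis. It has exponential type and is bounded on the closed left half-plane. By the Phragm\'en-Lindel\"of principle in the two remaining quadrants, it is bounded, hence constant. It tends to 0 at $-\infty$, so $H=0$. Consequently
\begin{equation}\label{eq:volterra}
|D_d(r)|\le C\int_{s_0}^r\sum_{j<d}|D_j|\qquad\text{for }s_0\le r\le s_0+a .
\end{equation}

\emph{Returning to the original time.} Put $\eps_z=\|z-z'\|_\ell$ and $\eps_g=\|g-g'\|_\ell$. On $[t_0,t_0+\ell]$, the functions $G,\Sigma,s$ differ from $G',\Sigma',s'$ by at most $C\eps_g$. Let $s_0\le r\le\min(s(t_0+\ell),s'(t_0+\ell))$. The times $t=s^{-1}(r)$ and $t'=s'^{-1}(r)$ lie in $[t_0,t_0+\ell]$, and $|t-t'|\le C\eps_g$ by \eqref{eq:mono}.

The quotient $B_j/\dot s$ is a Lipschitz function of $(g,G,z,\Sigma)$ on the range of these quantities, and they are Lipschitz in time. So $|D_j(r)|\le C(\eps_z+\eps_g)$ for all $j$. Then \eqref{eq:volterra} improves this to $|D_d(r)|\le C\ell(\eps_z+\eps_g)$.

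Now $B_d/\dot s$ equals $e^{\kappa z}$ times a Lipschitz function of $(g,G,\Sigma)$ that is bounded above and away from zero. Taking logarithms,
\[
|z(t)-z'(t')|\le C|D_d(r)|+C\eps_g\le C\ell\eps_z+C\eps_g .
\]
Given $t_1\in[t_0,t_0+\ell]$, take $r=\min(s(t_1),s'(t_1))$. One of $t,t'$ equals $t_1$, and the other is within $C\eps_g$ of it. Hence $\eps_z\le C\ell\eps_z+C\eps_g$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of theorem~\ref{th:V}]
\emph{Propagation in time.} Consider two stimuli with horizons $T\le T'$. Suppose that their final voltage laws agree, and that $G_\alpha(T)=G'_\alpha(T')$, in every population. We claim that $I=I'$ on $[0,T]$.

Let $t_0$ be the largest time up to which they agree, and suppose that $t_0<T$. Lemma~\ref{lem:local} and \eqref{eq:feedback} give $z=z'$ and $g=g'$ on $[t_0,t_0+\ell]$, in every population, for small $\ell$. On this interval $u=\dot z+gz=u'$. The driven neurons then have the same law, so $\bar y=\bar y'$, and \eqref{eq:MF} gives $I=I'$ there. This contradicts the choice of $t_0$.

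\emph{Matching the time origins.} Now let $I,I'$ be as in the theorem. It remains to prove that $G_\alpha(T)=G_\alpha'(T)$ for every $\alpha$. Suppose, without loss of generality, that $G(T)>G'(T)$ in some population, and put $\tau=(G(T)-G'(T))/g_*$. Let $I''$ be $I'$ delayed by $\tau$, with horizon $T+\tau$. Since the spontaneous state is stationary, $I''$ has the same final laws as $I'$. In the chosen population,
\[
G''(T+\tau)=g_*\tau+G'(T)=G(T).
\]

If $P=1$, the first step gives $I=I''$ on $[0,T]$. Then $G(T)=G''(T)<G''(T+\tau)$, a contradiction.

If $I$ has a sharp onset, apply lemma~\ref{lem:local} and \eqref{eq:feedback} to $I$ and $I''$ at $t_0=0$. Since $I''=0$ on $[0,\tau)$ and every $z_\gamma$ is Lipschitz, the chosen population satisfies
\[
\|z-z_*\|_\ell\le C\|g-g_*\|_\ell\le C\ell^2 .
\]
But $\dot z(t)=I_\alpha(t)+O(t)$, so $|z(\ell)-z_*|\ge c\ell$ for small $\ell$. This is again a contradiction.
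\end{proof}

\section{Networks of finite size}\label{sec:N}
Fix $I_m>0$, and let $\mathcal S$ be the set of all stimuli with $|I_\alpha|\le I_m$. We compare two stimuli through the charge that they inject:
\[
\mathrm d(I,I')=\max_\alpha\sup_{t\le T}\Big|\int_0^t(I_\alpha-I'_\alpha)\Big| .
\]
By the Arzel\`a-Ascoli theorem, $(\mathcal S,\mathrm d)$ is compact. The neurons of the network \eqref{eq:net} are drawn independently from the spontaneous state at time 0.

\begin{theorem}\label{th:N}
Assume (H1)--(H4) and one of the following:
\begin{itemize}
\item[(a)] $P=1$, $J_{11}<g_L$, and the snapshot consists of the potentials $V^i_T$;
\item[(b)] $\chi_y=0$ in every population, and the snapshot consists of the pairs $(V_T^i,y_T^i)$, grouped by population.
\end{itemize}
Then the following hold as $N\to\infty$.
\begin{itemize}
\item {\bf Decoding:} there are functions $\hat I_N$ of the snapshot such that $\mathrm d(\hat I_N,I)\to0$ in probability, uniformly in $I\in\mathcal S$.
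\item {\bf Universality:} for every continuous $\Phi:\mathcal S\to\R$ and $\eps>0$, there is a fixed polynomial in finitely many empirical moments of the snapshot that is within $\eps$ of $\Phi(I)$ with probability tending to 1, uniformly in $I\in\mathcal S$.
\item {\bf Capacity:} for every integer $k\geq1$ and all large $N$, there are $N^k$ stimuli in $\mathcal S$ that can be identified from the snapshot with maximal error probability tending to 0.
\end{itemize}
\end{theorem}
\begin{proof}
\emph{Comparison with independent neurons.} We use the usual entropy argument, as in \cite{JW,Lacker}. Let $\PP^N$ be the law of the network, and $\mathbb Q^N$ that of independent mean-field neurons. Let $\mathcal H(t)$ be the relative entropy of $\PP^N$ with respect to $\mathbb Q^N$ on $[0,t]$. Girsanov's theorem gives
\[
\mathcal H(t)\le C\int_0^t\E_{\PP^N}[\Xi_r]\,dr,\qquad \Xi=|\bar y^N-\bar y|^2\sum_i\big(1+(V^i)^2\big).
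\]
For any $L>0$,
\[
\Xi\le LN|\bar y^N-\bar y|^2+P\Big(\sum_i\big(1+(V^i)^2\big)-LN\Big)^+ .
\]
For a large fixed $L$, both terms have an exponential moment under $\mathbb Q^N$ that is bounded in $N$. This follows from Hoeffding's inequality for the first, and from proposition~\ref{prop:wp} for the second. The Donsker-Varadhan inequality gives $\E_{\PP^N}[\Xi_t]\le C(1+\mathcal H(t))$, and hence $\mathcal H(T)\le C$. Therefore, uniformly on $\mathcal S$, every event $A$ satisfies
\begin{equation}\label{eq:transfer}
\PP^N(A)\le C/\log\big(1/\mathbb Q^N(A)\big).
\end{equation}

\emph{The code is a homeomorphism.} Let $\mu_I=(\mu_I^\alpha)_\alpha$ be the mean-field laws of the observed variables. Choose Lipschitz functions $\varphi_j$, bounded by 1, that determine weak convergence. Put
\[
D(\mu,\mu')=\sum_\alpha\sum_{j\ge1}2^{-j}\Big|\int\varphi_j\,d(\mu^\alpha-\mu'^\alpha)\Big| .
\]
Variation of constants and an integration by parts give
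\[
|z-z'|(t)\le C\,\mathrm d(I,I')+C\int_0^t|\bar y-\bar y'| .
\]
Lemma~\ref{lem:stab} and Gronwall's lemma then give $|z-z'|+|g-g'|\le C\,\mathrm d(I,I')$. By lemma~\ref{lem:stab} again, $I\mapsto\mu_I$ is continuous. It is injective by theorem~\ref{th:V} or \ref{th:Vy}, so it is a homeomorphism of $\mathcal S$ onto its image.

Let $\hat\mu$ denote the empirical laws. Under $\mathbb Q^N$, the mean of $D(\hat\mu,\mu_I)$ is at most $CN^{-1/2}$. By Markov's inequality and \eqref{eq:transfer},
\begin{equation}\label{eq:emp}
\sup_{I\in\mathcal S}\PP^N\big(D(\hat\mu,\mu_I)>N^{-1/4}\big)\to0 .
\end{equation}

\emph{Conclusion.} For decoding, choose the point closest to $\hat\mu$ in a finite $1/N$-net of the image. Then use \eqref{eq:emp} and the uniform continuity of the inverse map.

For universality, note that the uniform Gaussian bound makes the moments of $\mu_I$ continuous on $\mathcal S$, and that they separate its points. By the Stone-Weierstrass theorem, a polynomial in finitely many of them is within $\eps/2$ of $\Phi$. The empirical moments converge uniformly, by Chebyshev's inequality and \eqref{eq:transfer}.

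For capacity, note that $\mathcal S$ contains a cube of dimension $4k+1$. Its image has the same topological dimension. By Szpilrajn's theorem \cite[Theorem VII 2]{HW}, the image has positive $(4k+1)$-dimensional Hausdorff measure for $D$. It therefore contains at least $cN^{(4k+1)/4}\ge N^k$ points at mutual distances at least $3N^{-1/4}$. By \eqref{eq:emp}, the one closest to $\hat\mu$ is the right one with probability tending to 1.
\end{proof}

\section{Discussion and conclusion}\label{sec:disc}
Under the hypotheses of theorems~\ref{th:V} and~\ref{th:Vy}, the probability distribution is a faithful code for the stimulus. This gives a precise form to the proposal made in \cite{BFFT}. The memory does not come from heterogeneity or from tuned feedback, since it is already present in one population of identical, uncoupled neurons. It comes from the noise, which spreads the neurons over many different histories. In particular, no finite list of moments determines the distribution for all stimuli. Yet in the setting of theorem~\ref{th:N}, a finite list suffices for any given continuous functional and accuracy.

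The theorems concern exact equations, and they say nothing about how large $N$ must be in practice. The proofs read the past in potentials far below the physiological range, where they rely on the exponential form of the rates. Proposition~\ref{prop:an} shows that the same information is present in every physiological window when the ion gates are deterministic. However, analytic continuation and Laplace inversion are both unstable, and we expect the reconstruction to be severely ill-conditioned.

Several variants in \cite{BFFT} are not covered: bounded rate functions, fluctuating maximum conductances, and the FitzHugh-Nagumo neuron, which has no passive regime. We also do not know whether the voltage alone determines the stimulus at every coupling strength. Without \eqref{eq:M} the function $s$ need not increase, and different times can then contribute the same exponential to \eqref{eq:key}. Settling this case, and finding the best rate of reconstruction, are the natural next problems.

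\appendix
\section{Proof of theorem~\ref{th:Vy}}\label{app:Vy}
The synaptic variable decays at rate $a_d$ while the neuron is hyperpolarized. It therefore records when an excursion to low potentials began.

Fix a population, and put $y^*=a_rT_{\max}/(a_rT_{\max}+a_d)$. Since $\dot y\le a_rT_{\max}(1-y)-a_dy$ on $(-\infty,T]$, we have $y\le y^*$. For $0<b<T$, define
\begin{gather*}
A_R=\big\{V_T\le-R,\ y_T>y^*e^{-a_d(T-b)}\big\},\\
K(t)=\sigma e^{G(t)-G(T)},\qquad \Sigma_b=\int_b^TK^2 .
\end{gather*}

\emph{Recovering the conductance.} We claim that
\begin{equation}\label{eq:LD}
\lim_{R\to\infty}R^{-2}\log\PP(A_R)=-\frac1{2\Sigma_b}.
\end{equation}
Let $\eps>0$ be small. Choose $L>\max_j|E_j|$ so large that
\[
a_rS(-L)/a_d\le y^*e^{-a_d(T-b)}(1-e^{-a_d\eps}).
\]
If $V\le-L$ throughout $[b-\eps,T]$, then
\[
y_T\le y^*e^{-a_d(T-b+\eps)}+a_rS(-L)/a_d\le y^*e^{-a_d(T-b)} .
\]
So on $A_R$, with $R>L$, there is a last time in $[b-\eps,T]$ at which $V=-L$. After that time $f\ge0$. Variation of constants shows that, for large $R$,
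\begin{equation}\label{eq:incl}
A_R\subset\Big\{\min_{b-\eps\le t\le T}\int_t^TK\,dW\le-(1-\eps)R\Big\}.
\end{equation}
The reflection principle, followed by $\eps\to0$, gives the upper bound in \eqref{eq:LD}.

For the lower bound, let
\[
B=\{y_{b+\eps}>y^*e^{-a_d\eps},\ V_{b+\eps}\le L_1\}.
\]
By Girsanov's theorem, the law of $V$ on any bounded interval is equivalent to that of a Brownian motion with variance $\sigma^2$ and the same initial law. So with positive probability $V$ stays above any given level for any given duration before $b+\eps$, which brings $y$ arbitrarily close to $y^*$. Hence $\PP(B)>0$ for large $L_1$.

On $B$, the condition on $y_T$ holds because $\dot y\ge-a_dy$. Moreover,
\[
V_T\le L_1+C+\int_{b+\eps}^TK\,dW+\int_{b+\eps}^Tf^+ .
\]
The stochastic integral is independent of $B$. Thus, for large $R$,
\[
\PP(A_R)\ge\PP(B)\,\PP\Big(\int_{b+\eps}^TK\,dW\le-(1+2\eps)R\Big)-\PP\Big(\int_0^Tf^+>\eps R\Big).
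\]
The last term is negligible by \eqref{eq:fplus}. Letting $\eps\to0$ proves \eqref{eq:LD}.

The law of $(V_T,y_T)$ thus determines $\Sigma_b$ for all $b$. Differentiating in $b$ gives $K$, and then $g$. So $g=g'$ on $[0,T]$.

\emph{Recovering the current.} Put $\phi=(u'-u)/\sigma$ and $c_b=\Sigma_b^{-1}\int_b^T\phi K$. Since $g=g'$, Girsanov's theorem gives
\begin{equation}\label{eq:ratio}
\frac{\PP'(A_R)}{\PP(A_R)}=\E\Big[\exp\Big(\int_0^T\phi\,dW-\frac12\int_0^T\phi^2\Big)\,\Big|\,A_R\Big].
\end{equation}
We claim that $R^{-1}\int_0^T\phi\,dW\to-c_b$ in probability, conditionally on $A_R$.

Fix $\theta>0$. Apply Schilder's theorem for general Gaussian measures \cite[Section 3.4]{DS} to the pair $(\int_\cdot^TK\,dW,\int_0^T\phi\,dW)$. With \eqref{eq:incl}, it gives
\[
\limsup_{R\to\infty} R^{-2}\log\PP\Big(A_R\cap\Big\{\Big|R^{-1}\int_0^T\phi\,dW+c_b\Big|\ge\theta\Big\}\Big)\le-\inf_{w\in\mathcal C_\eps}\frac12\int_0^Tw^2 ,
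\]
where
\[
\mathcal C_\eps=\Big\{w\in L^2(0,T):\ \min_{b-\eps\le t\le T}\int_t^TKw\le-(1-\eps),\ \ \Big|\int_0^T\phi w+c_b\Big|\ge\theta\Big\}.
\]
These sets are weakly sequentially closed and decrease to $\mathcal C_0$. As $\eps\to0$, the infimum therefore converges to the infimum over $\mathcal C_0$, which is attained or infinite.

By the Cauchy-Schwarz inequality, only one $w$ satisfies both $\min_{t\ge b}\int_t^TKw\le-1$ and $\int w^2\le1/\Sigma_b$, namely $w=-K1_{[b,T]}/\Sigma_b$. This function has $\int\phi w=-c_b$, so it is not in $\mathcal C_0$. The infimum over $\mathcal C_0$ thus exceeds $1/(2\Sigma_b)$, and \eqref{eq:LD} proves the claim.

If $c_b<0$, the right side of \eqref{eq:ratio} tends to infinity, while the left side equals 1. Hence $c_b\ge0$. Exchanging the two stimuli gives $c_b\le0$. So $\int_b^T\phi K=0$ for all $b$, and $u=u'$.

This holds in every population. The driven neurons therefore have the same laws, $\bar y=\bar y'$, and \eqref{eq:MF} gives $I=I'$.\qed

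\section{Proof of proposition~\ref{prop:an}}\label{app:an}
For a small complex number $\theta$, put $V^\theta_t=V_t+\theta t/T$. Let $x^\theta$ solve the ordinary differential equations of the ion gates driven by $V^\theta$, with $x^\theta_0=x_0$. It is holomorphic in $\theta$.

By the hypothesis on the rates, $\operatorname{Re}k_x(V^\theta)\ge k_x(V)/2$, and $\Delta=x^\theta-x$ satisfies
\[
\dot\Delta=-k_x(V^\theta)\Delta+O(|\theta|k_x(V)).
\]
Hence $|\Delta|\le C|\theta|$. The process
\[
\beta^\theta=f(V^\theta,x^\theta)-f(V,x)-g\theta t/T-\theta/T
\]
is therefore holomorphic in $\theta$ and bounded by $C|\theta|(1+|V|)$. Put
\[
Z^\theta=\exp\Big(\frac1\sigma\int_0^T\beta^\theta dW-\frac1{2\sigma^2}\int_0^T(\beta^\theta)^2dt\Big).
\]
By proposition~\ref{prop:wp}, $Z^\theta$ is bounded in $L^2$ on a small disc $|\theta|\le2r$. It is thus a holomorphic $L^1$-valued function inside that disc.

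For real $\theta$, Girsanov's theorem shows that $V^\theta$ has under $Z^\theta\cdot\PP$ the law of $V$. Hence, for every real $\xi$,
\[
\E e^{i\xi V_T}=e^{i\xi\theta}\,\E\big[Z^\theta e^{i\xi V_T}\big].
\]
This identity extends to complex $\theta$. Taking $\theta=ir\operatorname{sign}\xi$ gives $|\E e^{i\xi V_T}|\le Ce^{-r|\xi|}$. By Fourier inversion, $V_T$ has a density that is holomorphic in a strip.\qed

\end{document}
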